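\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\renewcommand{\epsilon}{\varepsilon}

\title{Recurrence of Mutation-Bias Learning without Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Bauer, West, Alonso and Broom for mutation-bias learning: if a unique interior Nash equilibrium is an attracting mutation limit, then, for suitable parameters, the learning process almost surely visits a prescribed neighbourhood of it infinitely often. The original proof approximates the process by the replicator-mutator flow and appeals to global stability. Ours uses neither the flow nor stability. By averaging, some joint action always moves the players towards a given rest point, and mutation keeps the probability of that action away from zero. We also prove the accompanying finite-time approximation result from a single recursion, so that both results are obtained in full from first principles.
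\end{abstract}

\section{Introduction}

When several agents learn from their own payoffs in a repeated game, their strategies form a stochastic process whose long-run behaviour can be difficult to determine. A common approach is to pass to the differential equation given by the expected update. For Cross learning, \cite{cross}, this is the replicator dynamics of evolutionary game theory, \cite{borgers}.

Bauer, West, Alonso and Broom, \cite{mbl}, add a mutation term to Cross learning and call the resulting rule mutation-bias learning with direct policy update (MBL-DPU).\footnote{A journal version has appeared as \cite{mbl-journal}. All numbering and comparisons here refer to the preprint \cite{mbl} only.} They state two results about it. Over finite times, the process follows the replicator-mutator dynamics of \cite{limits} as the learning rate vanishes, \cite[prop.~3.1]{mbl}. In the long run, and for suitable parameters, it returns infinitely often to a given neighbourhood of a unique interior Nash equilibrium that is an attracting mutation limit, \cite[prop.~3.2]{mbl}. The second result is the goal of their analysis, and they deduce it from the first.

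\subsubsection*{Contribution}

We prove the long-run result directly, from three properties of the update rule. First, at a rest point of the replicator-mutator dynamics the possible updates average to zero, so that every closed half-space through the origin contains one of them. Second, for a fixed joint action the update is an affine contraction. These two properties give, from any state, a sequence of joint actions of bounded length that ends near the rest point. Third, mutation bounds the probability of every joint action from below, so that such a sequence is eventually played.

The argument needs no approximation theorem, no solution of a differential equation and no analysis of entrance times of a flow. It applies to every rest point, whether stable or not, and gives an explicit sufficient learning rate. The finite-time result is no longer an ingredient, but we include a short proof of it as well.

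After reviewing earlier work, we fix notation in section~\ref{sec:prelim} and state the results in section~\ref{sec:mbl}. Section~\ref{sec:examples} illustrates their scope and section~\ref{sec:discussion} discusses their meaning. The proofs are in appendix~\ref{app:proofs}.

\subsubsection*{Related work}

The proof in \cite{mbl} has three stages. It verifies the hypotheses of Norman's theorem on learning by small steps, \cite[thm.~8.1.1]{norman}, as was done for Cross learning in \cite{borgers}. It then bounds, uniformly in the initial state, the time the flow needs to approach a globally asymptotically stable equilibrium. Finally, it repeats the resulting trial over consecutive blocks of time. We retain only this last stage. Note that the second stage assumes global stability, \cite[prop.~A.4]{mbl}, whereas attracting mutation limits are defined through local stability. Since we assume neither, our proof covers the statement under both readings.

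The techniques we use are classical. Choosing an action in a suitable half-space and expanding a squared distance is the device behind Blackwell's approachability theorem, \cite{blackwell}, and is close to Novikoff's analysis of the perceptron, \cite{novikoff}. Learning rules are treated as random contractions already in \cite{norman}, and the study of a Markov chain through the states reachable by controlling its noise is developed in \cite[ch.~7]{meyn}. The closest precedent for our probabilistic step is due to Barnsley and Vince, \cite[thm.~3]{barnsley}, whose analysis of the chaos game likewise requires of the random choices only a lower bound on the conditional probability of each map. What we add is the observation that the rest point equation of the replicator-mutator dynamics supplies the half-space condition for MBL-DPU. We are not aware of an earlier proof along these lines.

Finite-time approximations are commonly proved with a martingale inequality and Gronwall's lemma, e.g., \cite{benaim, darling}. This could replace Norman's theorem in \cite{mbl}, but would leave the other stages and the stability assumption in place. For the finite-time statement at hand, a one-step recursion for the mean square error is enough. Such recursions go back at least to \cite{robbins}, and we claim no novelty for that method.

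\section{Preliminaries}\label{sec:prelim}

\paragraph{Finite normal-form games.}
Each player $i \in P = \{1,\dots,N\}$ has a finite set of actions $A_i$ and a payoff function $r_i : A \to \RR_{\geq 0}$ on the set $A = \prod_i A_i$ of joint actions. Non-negativity of the payoffs is the standing assumption for MBL-DPU in \cite{mbl}. Let $\D_i$ be the simplex of probability vectors on $A_i$, with vertices $e_h$ for $h \in A_i$. Let $\D = \prod_i \D_i$, and let $\D^\circ$ consist of those $x \in \D$ whose components $x_{ih}$ are all positive. We use the Euclidean norm, so that
\begin{equation}\label{eq:diam}
  \|x-y\|^2 \leq 2N \qquad (x,y \in \D),
\end{equation}
and write $B_\epsilon(z) = \{x \in \D : \|x-z\| < \epsilon\}$. The probability of a joint action, the fitness of an action and the mean fitness of a player are, respectively,
\[
  \pi_x(a) = \prod_{j} x_{j a_j}, \qquad
  f_{ih}(x) = \sum_{a :\, a_i = h} r_i(a) \prod_{j \neq i} x_{j a_j}, \qquad
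  \bar f_i(x) = \sum_h x_{ih} f_{ih}(x).
\]

\paragraph{Replicator-mutator dynamics.}
Given $c \in \D^\circ$ and mutation strengths $M_i > 0$, the dynamics is
\begin{equation}\tag{RMD}\label{eq:RMD}
  \dot x_{ih} = F_{ih}(x) := x_{ih}\big(f_{ih}(x) - \bar f_i(x)\big) + M_i (c_{ih} - x_{ih}).
\end{equation}
Its solution starting at $x$ is denoted by $\Phi(x,\cdot)$. A point $x^M \in \D$ with $F(x^M) = 0$ is a \emph{mutation equilibrium}. We write $M$ for the mutation strength when it is the same for all players.

\paragraph{Mutation limits.}
Following \cite{limits}, a point $x^* \in \D$ is a \emph{mutation limit} if, for every $c \in \D^\circ$, it is the limit of mutation equilibria $x^M$ along some sequence $M \to 0$. An \emph{attracting} mutation limit is a mutation limit for which, in addition, the approximating equilibria are asymptotically stable. We will not use this additional property.

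\section{Mutation-bias learning}\label{sec:mbl}

\paragraph{The update rule.}
MBL-DPU with learning rate $\theta$ starts at some $X^\theta(0) \in \D$. In round $n$, given the past, a joint action $a(n)$ is drawn from $\pi_{X^\theta(n)}$, and
\[
  X^\theta(n+1) = X^\theta(n) + \theta H\big(X^\theta(n), a(n)\big),
\]
where the component of $H$ belonging to player $i$ is
\begin{equation}\label{eq:H}
  H_i(x,a) = r_i(a)\,(e_{a_i} - x_i) + M_i\,(c_i - x_i).
\end{equation}
This is \cite[alg.~1]{mbl} in vector notation. Put $\rho = \max_{i,a} (r_i(a) + M_i)$ and $K = \sqrt{2N}\rho$, so that $\|H\| \leq K$ on $\D \times A$. We always assume $0 < \theta \leq 1/\rho$. Then
\[
  x_i + \theta H_i(x,a) = \big(1 - \theta r_i(a) - \theta M_i\big)\, x_i + \theta r_i(a)\, e_{a_i} + \theta M_i\, c_i
\]
is a convex combination. Hence the process stays in $\D$ and satisfies
\begin{equation}\label{eq:floor}
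  X^\theta_{ih}(n) \geq \theta M_i c_{ih} \qquad (n \geq 1).
\end{equation}
Moreover, $\sum_{a :\, a_i = h} \pi_x(a) r_i(a) = x_{ih} f_{ih}(x)$, which gives
\begin{equation}\label{eq:mean}
  \sum_{a \in A} \pi_x(a) H(x,a) = F(x) \qquad (x \in \D).
\end{equation}

\subsubsection*{Convergence of MBL-DPU}

We begin with the finite-time result, \cite[prop.~3.1]{mbl} (proved in appendix~\ref{app:finite}).

\begin{prop}\label{prop:finite}
Let $0 \leq T < \infty$ and let $n_\theta$ be non-negative integers with $n_\theta \theta \to T$ as $\theta \to 0$. Then for every $\epsilon > 0$,
\[
  \sup_{x \in \D}\, \Pr\big( \|X^\theta(n_\theta) - \Phi(x,T)\| > \epsilon \,\big|\, X^\theta(0) = x \big) \to 0
  \quad \text{as } \theta \to 0.
\]
\end{prop}

The long-run behaviour is covered by the next statement (proved in appendix~\ref{app:recurrence}, independently of proposition~\ref{prop:finite}). It contains \cite[prop.~A.4 and cor.~A.5]{mbl} and removes their hypothesis of global asymptotic stability.

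\begin{prop}\label{prop:recurrence}
Let $x^M$ be any mutation equilibrium, let $\epsilon > 0$ and put $\mu = \min_i M_i$. If $\theta \leq \mu \epsilon^2 / K^2$, then, from every initial state, $X^\theta$ almost surely visits $B_\epsilon(x^M)$ infinitely often.
\end{prop}

\paragraph{Attracting mutation limits.}
The main result follows at once. Its special case in which $x^*$ is attracting, interior and the only Nash equilibrium is \cite[prop.~3.2]{mbl}.

\begin{prop}\label{prop:main}
Let $x^*$ be a mutation limit and $U$ a neighbourhood of $x^*$. For every $c \in \D^\circ$ there is $M > 0$ such that, for all sufficiently small $\theta > 0$ and from every initial state, $X^\theta$ almost surely visits $U$ infinitely often. In particular, its first visit occurs at an almost surely finite time.
\end{prop}

\begin{rem*}
Payoffs with finitely supported noise are covered as well. Append to $a$ a chance move with a fixed positive distribution on a finite set, include its probability as a factor in $\pi_x(a)$, and average over it in $f_{ih}$. The only change to the proofs is that $\delta$ in lemma~\ref{lem:steer} is multiplied by the smallest probability of a chance move.
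\end{rem*}

\section{Examples}\label{sec:examples}

Two examples show recurrence in situations that an argument based on stability does not reach. Neither is needed for the proofs.

\paragraph{Three-player Matching Pennies.}
In the game of \cite{jordan}, also studied in \cite{mbl}, each player shows one side of a coin. Player 1 wins by agreeing with player 2, player 2 by agreeing with player 3, and player 3 by differing from player 1. Let a win pay $2$ and a loss $0$, and let $c$ be the centre of $\D$. Then $c$ is a mutation equilibrium for every $M$. In terms of the three probabilities of heads, the Jacobian of \eqref{eq:RMD} at $c$ is
\[
  \begin{pmatrix} -M & 1 & 0 \\ 0 & -M & 1 \\ -1 & 0 & -M \end{pmatrix},
\]
with eigenvalues $-1-M$ and $\frac12 - M \pm \frac{\sqrt3}{2}\mathrm{i}$. The equilibrium is therefore unstable for $M < \frac12$. Nevertheless, by proposition~\ref{prop:recurrence}, the process almost surely returns infinitely often to any given neighbourhood of it once $\theta$ is small enough.

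\paragraph{Games with positive payoffs.}
Suppose that all payoffs are at least $r_0 > 0$, and let $z \in \D$ be arbitrary. Given $x \in \D$, put $w = x - z$ and let $a_i$ be an action $h$ minimising $w_{ih}$. Then $\ip{w_i}{e_{a_i}} \leq \ip{w_i}{z_i}$, hence $\ip{w_i}{e_{a_i} - x_i} \leq -\|w_i\|^2$, and so
\[
  \ip{x-z}{H(x,a)} \leq -r_0 \|x-z\|^2 + 2NM .
\]
If $M \leq r_0\epsilon^2/(4N)$, lemma~\ref{lem:steer} below applies with $\gamma = r_0 \epsilon^2/2$. Thus, for small $M$ and $\theta$, \emph{each} ball $B_\epsilon(z)$ is almost surely visited infinitely often.

\section{Discussion}\label{sec:discussion}

The two convergence results for MBL-DPU have different sources. Infinitely many returns come from the form of the update and the exploration enforced by mutation. As the examples show, they do not by themselves distinguish stable equilibria from unstable ones, or even from other points. The bound on the waiting time implicit in our proof is accordingly very large.

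Stability matters when one asks how soon the process arrives. If the flow carries the initial state to $x^M$, then proposition~\ref{prop:finite} places the process in a given neighbourhood of $x^M$ after $O(1/\theta)$ rounds, with probability tending to one as $\theta \to 0$. This consequence, noted in \cite{mbl}, is where the analysis of \eqref{eq:RMD} gives information about learning that recurrence alone does not.

\appendix

\section{Proofs}\label{app:proofs}

The two subsections are independent of each other, and neither relies on a result from the papers cited above.

\subsection{Recurrence of MBL-DPU}\label{app:recurrence}

We first show that it suffices to have, at each state, one joint action that points towards the target.

\begin{lemma}\label{lem:steer}
Let $z \in \D$ and $\epsilon, \gamma > 0$. Suppose that for every $x \in \D \setminus B_\epsilon(z)$ there is $a \in A$ with $\ip{x-z}{H(x,a)} \leq -\gamma$. If $\theta \leq \gamma/K^2$, then, from every initial state, $X^\theta$ almost surely visits $B_\epsilon(z)$ infinitely often.
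\end{lemma}

\begin{proof}
For such $x$ and $a$,
\[
  \|x + \theta H(x,a) - z\|^2 \leq \|x-z\|^2 - 2\theta\gamma + \theta^2 K^2 \leq \|x-z\|^2 - \theta\gamma .
\]
By \eqref{eq:diam}, every state is therefore led into $B_\epsilon(z)$ by some sequence of at most $m = \lceil 2N/(\theta\gamma) \rceil$ joint actions.

By \eqref{eq:floor}, in every round $n \geq 1$ each joint action has conditional probability at least $\delta = \prod_i (\theta M_i \min_h c_{ih}) > 0$. So, whatever the history leading to $X^\theta(n)$, the process is in $B_\epsilon(z)$ at one of the times $n, \dots, n+m$ with probability at least $\delta^m$. Applying this at the times $n, n+m, \dots, n+(k-1)m$ gives
\[
  \Pr\big( X^\theta(t) \notin B_\epsilon(z) \text{ for all } t \geq n \big) \leq (1-\delta^m)^k
\]
for every $k$. The left-hand side is thus zero for each $n \geq 1$, and a union over $n$ completes the proof.
\end{proof}

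\begin{proof}[Proof of proposition~\ref{prop:recurrence}]
Write $z = x^M$ and let $x \in \D \setminus B_\epsilon(z)$. By \eqref{eq:mean}, we have $\sum_a \pi_z(a) H(z,a) = F(z) = 0$, so there is $a \in A$ with $\ip{x-z}{H(z,a)} \leq 0$. By \eqref{eq:H},
\[
  H_i(x,a) = H_i(z,a) - \big(r_i(a) + M_i\big)(x_i - z_i).
\]
Since $r_i(a) + M_i \geq \mu$, it follows that
\[
  \ip{x-z}{H(x,a)} \leq -\mu \|x-z\|^2 \leq -\mu\epsilon^2 .
\]
Now apply lemma~\ref{lem:steer} with $\gamma = \mu\epsilon^2$.
\end{proof}

\begin{proof}[Proof of proposition~\ref{prop:main}]
Choose $\epsilon > 0$ with $B_{2\epsilon}(x^*) \subset U$. Given $c$, the definition of a mutation limit provides $M > 0$ and a mutation equilibrium $x^M \in B_\epsilon(x^*)$. Then $B_\epsilon(x^M) \subset U$, and proposition~\ref{prop:recurrence} gives the claim for all $\theta \leq \min\{1/\rho,\, M\epsilon^2/K^2\}$.
\end{proof}

\subsection{Approximation over finite times}\label{app:finite}

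We first check that $\Phi$ is well defined. As $F$ is polynomial, \eqref{eq:RMD} has a unique local solution from any $x \in \D$. Along it, $s_i = \sum_h x_{ih}$ satisfies $\dot s_i = (1-s_i)(\bar f_i + M_i)$ and so remains equal to $1$. Each component satisfies an equation $\dot x_{ih} = g_{ih}(t)\, x_{ih} + M_i c_{ih}$ with $g_{ih}$ continuous and so remains non-negative. The solution therefore stays in the compact set $\D$ and exists for all $t \geq 0$.

\begin{proof}[Proof of proposition~\ref{prop:finite}]
Let $L$ be a Lipschitz constant of $F$ on $\D$, let $X^\theta(0) = x$, and set
\[
  y_n = \Phi(x, n\theta), \qquad v_n = (y_{n+1} - y_n)/\theta, \qquad d_n = X^\theta(n) - y_n .
\]
By \eqref{eq:mean}, $\|F\| \leq K$ on $\D$, so $\Phi(x,\cdot)$ is $K$-Lipschitz. As $v_n$ is the average of $F(\Phi(x,t))$ over $n\theta \leq t \leq (n+1)\theta$, we have $\|v_n\| \leq K$ and $\|v_n - F(y_n)\| \leq LK\theta/2$. Squaring $d_{n+1} = d_n + \theta\big(H(X^\theta(n),a(n)) - v_n\big)$ and using first \eqref{eq:mean} and then \eqref{eq:diam}, we obtain
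\begin{align*}
  \EE\|d_{n+1}\|^2
  &\leq \EE\|d_n\|^2 + 2\theta\, \EE\ip{d_n}{F(X^\theta(n)) - v_n} + 4K^2\theta^2 \\
  &\leq (1 + 2L\theta)\, \EE\|d_n\|^2 + C\theta^2,
\end{align*}
where $C = \sqrt{2N}\,LK + 4K^2$. Since $d_0 = 0$, induction yields $\EE\|d_n\|^2 \leq C n\theta^2 e^{2Ln\theta}$.

For all small $\theta$, independently of $x$, we have $\|y_{n_\theta} - \Phi(x,T)\| \leq K|n_\theta\theta - T| \leq \epsilon/2$ and $n_\theta \theta \leq T+1$. Markov's inequality then gives
\[
  \Pr\big( \|X^\theta(n_\theta) - \Phi(x,T)\| > \epsilon \big)
  \leq \Pr\big( \|d_{n_\theta}\| > \epsilon/2 \big)
  \leq \frac{4C(T+1)\,e^{2L(T+1)}}{\epsilon^2}\,\theta .
\]
This bound does not depend on $x$ and tends to zero with $\theta$.
\end{proof}

\end{document}
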